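\documentclass[11pt]{article}
\usepackage{fullpage,times,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\oV}{\overline{V}}
\newcommand{\uV}{\underline{V}}
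\newcommand{\oQ}{\overline{Q}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\Up}{\mathsf{U}}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\cl}{\operatorname{clip}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Reinforcement Learning in Linear MDPs\\ with Square-Root Dependence on the Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an episodic linear Markov decision process with dimension $d$ and horizon $H$, the minimax regret over $K$ episodes is usually quoted as $d\sqrt{H^3K}$. The best known efficient algorithm attains $\tO(d\sqrt{H^3K}+d^5H^4)$. The matching lower bound, however, uses exponentially many actions, while the algorithms run in time proportional to the number of actions $A$. This leaves the optimal regret undetermined for the action sets on which these algorithms can be run.

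We determine it, up to logarithmic factors, once $K$ exceeds a polynomial in $d$ and $H$. Let $m=\min\{d,\log_2A\}$. We give a polynomial-time algorithm with regret $\tO(\sqrt{dmH^3K}+d^2mH^3)$ for every sequence of initial states fixed in advance, and we prove a lower bound of $\Omega(\sqrt{dmH^3K})$. For polynomially many actions, this lowers the leading term by a factor $\sqrt d$ and the second term from $d^5H^4$ to $d^2H^3$. When the initial states are chosen adaptively, the same algorithm with a larger confidence radius has regret $\tO(d\sqrt{H^3K}+d^2mH^3)$. Both upper bounds also hold in a variance-dependent form.
\end{abstract}

\section{Introduction}

An agent in a large environment rarely sees the same state twice, so it must generalize across states while it explores. The linear Markov decision process (MDP) is the standard model for studying the cost of this generalization in reinforcement learning (RL). Its rewards and transition probabilities are linear in a known $d$-dimensional feature map. Jin, Yang, Wang and Jordan \cite{JYWJ} showed that an optimistic form of least-squares value iteration, LSVI-UCB, has regret $\tO(\sqrt{d^3H^4K})$ over $K$ episodes of length $H$. They noted that tabular MDPs give a lower bound of $\Omega(\sqrt{dH^3K})$, and they asked for the correct dependence on $d$.

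Later work reduced the leading term of the upper bound to $d\sqrt{H^3K}$ \cite{HZZG,AJZ}, which matches a lower bound of Zhou, Gu and Szepesv\'ari \cite{ZGS}. The hard instance of \cite{ZGS} has $2^{\Omega(d)}$ actions. Yet these algorithms maximize over actions by enumeration, so they are efficient only when the number of actions $A$ is moderate. For such $A$, a gap of $\sqrt d$ remains, and with it the following question:
\begin{center}
\textbf{With a moderate number of actions, can a linear MDP be learned\\ at the same rate as a tabular MDP with $d$ state-action pairs?}
\end{center}

We show that it can. Put $m=\min\{d,\log_2A\}$. Our algorithm, Nested-LSVI, has regret $\tO(\sqrt{dmH^3K}+d^2mH^3)$ whenever the initial states are \emph{oblivious}, that is, arbitrary but chosen before learning starts. This covers a fixed initial state and i.i.d.\ initial states. We also show that the leading term is optimal up to logarithmic factors for every $A\ge2$. Against an \emph{adaptive} choice of initial states, we keep the known leading term and reduce the second term. Table~\ref{tab} gives the comparison. Throughout, $\tO(\cdot)$ hides polylogarithmic factors in $d$, $H$, $K$ and the inverse failure probability. It hides no dependence on $A$.

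\begin{table}[h]
\centering
\begin{tabular}{llc}
\toprule
Algorithm & Regret & Polynomial time\\
\midrule
LSVI-UCB \cite{JYWJ} & $\sqrt{d^3H^4K}$ & yes\\
ELEANOR \cite{ZLKB} & $d\sqrt{H^4K}$ & no\\
LSVI-UCB++ \cite{HZZG} & $d\sqrt{H^3K}+d^7H^8$ & yes\\
VO$Q$L \cite{AJZ} & $d\sqrt{H^3K}+d^6H^6$ & yes\\
VA-LSVI-UCB++ \cite{Zhao26} & $d\sqrt{H^3K}+d^5H^4$ & yes\\
\midrule
Theorem~\ref{thm:main}, adaptive initial states & $d\sqrt{H^3K}+d^2mH^3$ & yes\\
Theorem~\ref{thm:main}, oblivious initial states & $\sqrt{dmH^3K}+d^2mH^3$ & yes\\
Theorem~\ref{thm:lower}, lower bound & $\sqrt{dmH^3K}$ & \\
\bottomrule
\end{tabular}
\caption{Worst-case regret up to logarithmic factors, for rewards in $[0,1]$ and $m=\min\{d,\log_2A\}$.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Tabular RL:} With $S$ states, the minimax regret is of order $\sqrt{SAH^3K}$ up to logarithmic factors. It was attained for large $K$ in \cite{AOM}, and over the whole nontrivial range of $K$ in \cite{ZCLD}. We use two ideas from \cite{AOM}. The first is to bound the total variance along an episode. The second is to split an estimated value function into $V^\star$ and a small remainder.

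\paragraph{Linear bandits:} For linear contextual bandits with $A$ arms and oblivious contexts, the regret is $\sqrt{dK\log A}$ up to logarithmic factors \cite{Auer,CLRS,LWZ}. The algorithms, SupLinRel and SupLinUCB, sort the rounds into accuracy levels so that the features of a level are independent of its noise. Our levels descend from theirs. In an MDP their independence argument fails, because the noise is the next state, and the next state determines where the agent explores afterwards. For adaptive contexts, T.~Jin \cite{TJin} proved a lower bound of $\Omega(A^{1/4}\sqrt{dK})$ when $2\le A\le d$ and $K\ge d^2$. So already for bandits, a logarithmic dependence on $A$ requires a restriction on the adversary.

\paragraph{RL with function approximation:} The closest results are those of \cite{HZZG,AJZ}, which build on \cite{HCH}, and that of Zhao et al.\ \cite{Zhao26}. The last of these is $\tO(d\sqrt{H\,\Var_K}+d^5H^4)$, with $\Var_K$ as in \eqref{eq:var} below. We take from this line of work variance-weighted regression \cite{ZGS}, weights that also grow with the uncertainty \cite{ZG}, and the use of the gap between an optimistic and a pessimistic value function inside the weights \cite{HCH,HZZG,AJZ}. Splitting all three regression targets around $V^\star$ within a double induction, as we do in Lemma~\ref{lem:key}, also appears in \cite{Zhao26}. Our graded bonuses are related to the ``over-optimistic'' value functions of \cite{HCH,AJZ}.

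Accuracy levels have been used in linear MDPs to obtain uniform-PAC bounds \cite{HZG} and robustness to misspecification \cite{VPSS}, without a gain in $d$. Representing uncertainty by a few random directions is familiar from randomized value functions \cite{OVW}. We do this with a Johnson--Lindenstrauss sketch \cite{Ach}, in order to reduce a covering number. Finally, bounding the uncertainty of a policy by its suboptimality, as in Lemma~\ref{lem:episode}, is in the spirit of the design constraint used for contextual bandits in \cite{Monster}.

\section{Preliminaries}

An episodic MDP has a standard Borel state space $\cS$, an action set $\cA$ of size $2\le A<\infty$, a horizon $H$, transition kernels $\P_h(\cdot\mid x,a)$ and deterministic rewards $r_h(x,a)\in[0,1]$. The kernels and the rewards are unknown. For a bounded measurable $f$ we write
\[
\P_hf(x,a)=\int f(x')\,\P_h(\mathrm dx'\mid x,a),\qquad \VV_hf=\P_h(f^2)-(\P_hf)^2 .
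\]
The value functions of a policy $\pi:\cS\times[H]\to\cA$ and the optimal value functions vanish at step $H+1$ and satisfy
\[
V^\pi_h(x)=(r_h+\P_hV^\pi_{h+1})(x,\pi(x,h)),\qquad Q^\star_h=r_h+\P_hV^\star_{h+1},\qquad V^\star_h(x)=\max_aQ^\star_h(x,a).
\]
In episode $k$ the agent receives $x^k_1$, selects a policy $\pi_k$, and observes the resulting states $x^k_h$, actions $a^k_h$ and rewards $r^k_h$. We set $T=KH$ and
\[
\Reg(K)=\sum_{k=1}^K\big[V^\star_1(x^k_1)-V^{\pi_k}_1(x^k_1)\big].
\]
The initial states are \emph{adaptive} if $x^k_1$ may depend on everything that happened in earlier episodes. They are \emph{oblivious} if the sequence $(x^k_1)_{k\le K}$ is deterministic. A random sequence drawn independently in advance reduces to this case by conditioning. As in \cite{Zhao26}, we measure the variance met by the agent through
\begin{equation}\label{eq:var}
\Var_K=\min\Big\{\sum_{k,h}\VV_hV^\star_{h+1}(x^k_h,a^k_h),\ \sum_{k,h}\VV_hV^{\pi_k}_{h+1}(x^k_h,a^k_h)\Big\}.
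\end{equation}

\subsection{Linear Markov decision processes}

\begin{assumption}[Linear MDP \cite{JYWJ}]\label{ass}
There is a known measurable map $\phi:\cS\times\cA\to\R^d$ with $\|\phi\|\le1$. For each $h$ there are an unknown $\theta_h\in\R^d$ and an unknown vector $\mu_h=(\mu_h^{(1)},\dots,\mu_h^{(d)})$ of signed measures such that
\[
r_h(x,a)=\phi(x,a)^\top\theta_h,\qquad \P_h(\cdot\mid x,a)=\phi(x,a)^\top\mu_h(\cdot).
\]
Moreover, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,\mathrm d\mu_h\|\le\sqrt d$ whenever $|f|\le1$.
\end{assumption}

The last condition is the form in which the normalization of $\mu_h$ is used in \cite{JYWJ}. We write $\phi^k_h=\phi(x^k_h,a^k_h)$, $\|v\|_M=(v^\top Mv)^{1/2}$ and $\cl(z)=\min\{1,\max\{0,z\}\}$. For a positive definite $M$, we let $M^{-1/2}$ be the inverse of its lower Cholesky factor, so that $\|M^{-1/2}v\|=\|v\|_{M^{-1}}$.

\section{Main Results}\label{sec:results}

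We first describe the algorithm, and then state the upper bound (Theorem~\ref{thm:main}) and the lower bound (Theorem~\ref{thm:lower}). \emph{The algorithm divides all rewards by $2H$}, so that true values lie in $[0,1/2]$. The theorems are stated in the original units.

\paragraph{Parameters.} Fix a failure probability $p\in(0,1)$ and let $\iota=\log(4dT/p)$. Let $m=\min\{d,\log_2A\}$. Take $m_0=m$ for oblivious initial states and $m_0=d$ for adaptive ones. For an absolute constant $c\ge100$, set
\begin{equation}\label{eq:par}
\begin{gathered}
L=\lceil\log_2(2K)\rceil,\qquad C_l=30+4(L-l),\qquad \eps=\frac1{2C_1},\qquad \eta=\frac1T,\qquad\lambda=\frac1d,\\
\beta^2=c\,m_0\,\iota,\qquad \gamma^2=c^2dm\,\iota^5,\qquad \kappa=\gamma^2/\beta^2\ge1,\qquad s=\min\{d,\lceil c\,m\,\iota^3\rceil\}.
\end{gathered}
\end{equation}

\paragraph{Data and widths.} Each episode is played at one of $L$ levels. A fair coin then places it in the \emph{design set} $\cD_l$ or the \emph{estimation set} $\cE_l$ of that level. With the weights $\sigma^\tau_h$ defined in \eqref{eq:sigma} below, let
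\[
\Lambda_{l,h}=\lambda I+\sum_{\tau\in\cD_l}\phi^\tau_h(\phi^\tau_h)^\top,\quad
\Sigma_{l,h}=\lambda I+\sum_{\tau\in\cD_l}\frac{\phi^\tau_h(\phi^\tau_h)^\top}{(\sigma^\tau_h)^2},\quad
\Gamma_{l,h}=\lambda I+\sum_{\tau\in\cE_l}\frac{\phi^\tau_h(\phi^\tau_h)^\top}{(\sigma^\tau_h)^2}.
\]
In every episode the algorithm draws a fresh \emph{sketch} $G\in\R^{s\times d}$. If $s=d$, then $G=I$. Otherwise the entries of $G$ are independent and uniform on $\{\pm s^{-1/2}\}$. The narrow and the wide confidence widths are the following functions of $(x,a)$:
\begin{equation}\label{eq:width}
b_{l,h}=(1+\eps)\beta\,\big\|G\Sigma_{l,h}^{-1/2}\phi\big\|,\qquad \tilde b_{l,h}=(1+\eps)\gamma\,\big\|G\Lambda_{l,h}^{-1/2}\phi\big\| .
\end{equation}

\paragraph{Value iteration.} Given $f:\cS\to[0,1]$ and $\chi\in\{0,1\}$, put $y^\tau=\chi r^\tau_h+f(x^\tau_{h+1})$ and
\[
w_j=\Gamma_{j,h}^{-1}\sum_{\tau\in\cE_j}\frac{\phi^\tau_h\,y^\tau}{(\sigma^\tau_h)^2},\qquad \tilde w_l=\Lambda_{l,h}^{-1}\sum_{\tau\in\cD_l}\phi^\tau_h\,y^\tau .
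\]
Level $l$ bounds $\chi r_h+\P_hf$ from above and below by
\begin{equation}\label{eq:UL}
\begin{aligned}
\Up^\chi_{l,h}f&=\min\Big\{2,\ \phi^\top\tilde w_l+\tilde b_{l,h},\ \min_{j<l}\big(\phi^\top w_j+b_{j,h}\big)\Big\},\\
\Lo^\chi_{l,h}f&=\max\Big\{0,\ \phi^\top\tilde w_l-\tilde b_{l,h},\ \max_{j<l}\big(\phi^\top w_j-b_{j,h}\big)\Big\}.
\end{aligned}
\end{equation}
The error of these bounds and the exploration bonus are, respectively,
\[
e_{l,h}=\eta+\min\{1,\tilde b_{l,h},b_{1,h},\dots,b_{l-1,h}\},\qquad g_{l,h}=\eta+\min\{1,b_{1,h},\dots,b_{l,h}\}.
\]
Starting from $\oV_{l,H+1}=\uV_{l,H+1}=0$, define
\begin{equation}\label{eq:Q}
\begin{aligned}
\oQ_{l,h}&=\cl\big(\Up^1_{l,h}\oV_{l,h+1}+C_l\,g_{l,h}\big),&\qquad \oV_{l,h}(x)&=\max_a\oQ_{l,h}(x,a),\\
\uQ_{l,h}&=\cl\big(\Lo^1_{l,h}\uV_{l,h+1}-C_l\,g_{l,h}\big),& \uV_{l,h}(x)&=\max_a\uQ_{l,h}(x,a).
\end{aligned}
\end{equation}
If episode $k$ is played at level $l$, let $u^k_h=\beta\|\phi^k_h\|_{\Sigma_{l,h}^{-1}}$. Its weights are
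\begin{equation}\label{eq:sigma}
(\sigma^k_h)^2=\cl\big(\Up^0(\oV^2)-(\Lo^0\uV)^2\big)+\kappa\Big[\cl\big(\Up^0\oV-\Lo^0\uV\big)+2\eta+u^k_h+(u^k_h)^2\Big].
\end{equation}
Here the operators have indices $(l,h)$, the value functions have indices $(l,h+1)$, and everything is evaluated at $(x^k_h,a^k_h)$. Observe that level $l$ never reads its own estimation set.

\begin{algorithm}[h]
\caption{Nested Least-Squares Value Iteration (Nested-LSVI)}\label{alg}
\begin{algorithmic}[1]
\State Set $\cD_l=\cE_l=\emptyset$ for all $l\in[L]$.
\For{$k=1,\dots,K$}
\State Observe $x^k_1$, and then draw the sketch $G$.
\State For each $l\in[L]$ and for $h=H,\dots,1$, form the functions in \eqref{eq:Q}.
\State Let $l_k$ be the least $l$ with $\oV_{l,1}(x^k_1)-\uV_{l,1}(x^k_1)>2^{-l}$, or $l_k=L$ if there is none.
\State Play $\pi_k(x,h)=\arg\max_a\oQ_{l_k,h}(x,a)$, breaking ties in a fixed order.
\State Compute $\sigma^k_1,\dots,\sigma^k_H$ from \eqref{eq:sigma}.
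\State Draw a uniform sign $\zeta_k$. Add $k$ to $\cD_{l_k}$ if $\zeta_k=1$, and to $\cE_{l_k}$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ for which the following holds under Assumption~\ref{ass}. For every $p\in(0,1)$, with probability at least $1-p$, Algorithm~\ref{alg} with the parameters \eqref{eq:par} satisfies
\[
\Reg(K)\le\cO\Big(\sqrt{d\,m_0\,H\cdot\min\{\Var_K,\,H^2K\}\cdot\iota^5}+d^2mH^3\iota^9\Big),
\]
where $\cO(\cdot)$ hides an absolute constant. In particular, the regret is $\tO(\sqrt{dmH^3K}+d^2mH^3)$ for oblivious initial states and $\tO(d\sqrt{H^3K}+d^2mH^3)$ for adaptive ones.
\end{theorem}

Since $m\le d$, the second term is at most $\tO(d^3H^3)$. Theorem~\ref{thm:main} therefore improves on the bound $\tO(d\sqrt{H\,\Var_K}+d^5H^4)$ of \cite{Zhao26} for every $A$ and for both kinds of initial states. The regret never exceeds $HK$, and $\min\{HK,d^3H^3\}\le\sqrt{d^3H^4K}$. So, up to logarithmic factors, the theorem is also at least as strong as the bound of \cite{JYWJ} for every $K$.

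The value functions are evaluated only at observed states, and one evaluation costs $\cO(LsdA)$ operations. The total running time is thus $\tO(dmAKT+d^3T)$. For a fixed initial state, the uniform mixture of $\pi_1,\dots,\pi_K$ is $\epsilon$-optimal with probability $1-p$ after $K=\tO(dmH^3/\epsilon^2+d^2mH^3/\epsilon)$ episodes.

\subsection{A matching lower bound}

The leading term for oblivious initial states cannot be improved, whatever the number of actions.

\begin{theorem}\label{thm:lower}
Let $d\ge4$, $A\ge2$, $H\ge2$ and $K\ge dmH$. For every algorithm there are an MDP with $A$ actions satisfying Assumption~\ref{ass} and an oblivious sequence of initial states such that $\E[\Reg(K)]\ge c'\sqrt{dmH^3K}$, where $c'>0$ is an absolute constant.
\end{theorem}

Take $p=1/T$ in Theorem~\ref{thm:main}. The two theorems then show that, for oblivious initial states and $K\ge d^3mH^3$, the minimax expected regret is $\widetilde\Theta\big(\sqrt{dH^3K\min\{d,\log A\}}\big)$.

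\section{Mechanisms}

This section explains the design informally, in the rescaled units. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

The regression target at step $h$ is a data-dependent function $V$. We write it as $V^\star_{h+1}+(V-V^\star_{h+1})$. The noise of the first part determines the leading term of the regret. In earlier analyses it costs a confidence radius of order $\sqrt d$, because later features depend on earlier noise. The second part needs a covering argument and determines the second term.

\paragraph{Step 1: Make the features independent of the noise.} The set $\cE_l$ is read only by levels above $l$. These levels influence neither which episodes are played at level $l$ nor how they are played. For oblivious initial states, the episodes in $\cE_l$ are therefore conditionally independent. A scalar Bernstein inequality gives a radius of order $\sqrt{\log A+\iota}$ at any single state. No union bound over states is needed. All transition laws of a linear MDP are dominated by one finite measure, so the states at which the inequality fails are rarely reached under any policy. The widths must be computed from $\cD_l$, which level $l$ may read. The coin makes the Gram matrices of $\cD_l$ and $\cE_l$ comparable.

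\paragraph{Step 2: Nest the value functions across levels.} A weight chosen today must bound the variance of every later target that uses the sample. In \cite{HZZG,Zhao26} this is arranged by taking the minimum of all past value functions, which raises the metric entropy to $\tO(d^3H)$. Here a sample in $\cE_j$ is used only by levels $l>j$. The coefficient $C_j$ exceeds $C_l$ by enough to absorb the estimation error of level $l$. Hence the interval $[\uV_l,\oV_l]$ lies inside the earlier intervals $[\uV_j,\oV_j]$, and no past function has to be stored. The entropy is then $\tO(d^2)$. Sketching each $d\times d$ matrix to $s\times d$ lowers it to $\tO(dm)$.

\paragraph{Step 3: Pay for the errors of lower levels.} An episode at level $l$ adds no data to lower levels, so their errors do not shrink. However, level $l-1$ has passed its test at the current initial state, with a bonus at least $30$ times the error $e_{l,h}$. Any policy that collects much of this error must therefore be far from optimal, which lets us absorb the error into the regret itself. This argument fails on trajectories where the value function is clipped. On those we use the wide width $\tilde b_{l,h}$, which does shrink and which enters only through its square.

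\section{Conclusion}

For oblivious initial states and large $K$, the minimax regret of linear MDPs is $\sqrt{dH^3K\min\{d,\log A\}}$ up to logarithmic factors, and it is attained in polynomial time. Three questions remain open.

\paragraph{On adaptive initial states.} In this setting we improve the second term but not the leading one. The bandit lower bound of \cite{TJin} suggests that the optimal leading term is polynomial in $A$ when $A$ is small. We have not determined it.

\paragraph{On the second term.} We do not know whether the term $d^2mH^3$ is needed. In tabular MDPs no such term is necessary \cite{ZCLD}.

\paragraph{On misspecification.} Our proofs use exact linearity. We have not extended them to the approximately linear MDPs that are also treated in \cite{JYWJ}.

\appendix

\section{Properties of Linear MDPs}

In this appendix and the next, rewards are divided by $2H$. Thus $Q^\star_h$, $V^\star_h$ and $V^\pi_h$ take values in $[0,1/2]$.

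\begin{proposition}\label{prop:basic}
Under Assumption~\ref{ass} the following hold.
\begin{enumerate}
\item[(i)] For $f:\cS\to[0,1]$ and $\chi\in\{0,1\}$, there is $w$ with $\|w\|\le2\sqrt d$ and $\chi r_h+\P_hf=\phi^\top w$. Also, $\phi$ never vanishes.
\item[(ii)] There is a measure $\nu_h$ with $\nu_h(\cS)\le d^2$ such that $\P_h(\cdot\mid x,a)\le\nu_h(\cdot)$ for all $(x,a)$.
\item[(iii)] Under any policy and from any initial state, $\E\sum_h\VV_hV^\star_{h+1}(x_h,a_h)\le1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), take $w=\chi\theta_h+\int f\,\mathrm d\mu_h$, and note that $\phi^\top\mu_h(\cS)=1$. For (ii), take $\nu_h=\sum_i|\mu_h^{(i)}|$. Each coordinate of $\phi$ is at most $1$ in absolute value, and each $\mu_h^{(i)}$ has total variation at most $\sqrt d$.

For (iii), let $v_h=V^\star_h(x_h)$ and $v'_h=\P_hV^\star_{h+1}(x_h,a_h)$. Then $0\le v_h'\le v_h\le1/2$ and $v_{H+1}=0$. The sum in question equals
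\[
\E\sum_h\big(v_{h+1}^2-v_h'^2\big)\le\E\sum_h\big(v_h^2-v_h'^2\big)\le\E\sum_h(v_h-v'_h)=v_1\le\tfrac12.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:upper}

We first construct a high-probability event. On this event we show that the confidence bounds are valid and nested. We then bound the regret of one episode and sum over the episodes.

\paragraph{Notation:} A superscript $k$ marks an object as it stands when episode $k$ is planned. For instance, $\cD^k_l$ and $\cE^k_l$ are subsets of $[k-1]$. The symbol $\lesssim$ hides absolute constants that do not depend on $c$. We put
\[
\delta=\frac{p}{100\,d^2LT^2},\qquad \rho=(\gamma T)^{-2},\qquad \xi^\tau_h(f)=f(x^\tau_{h+1})-\P_hf(x^\tau_h,a^\tau_h).
\]
Each of $L$, $C_1$, $1/\eps$ and $\log(1/\delta)$ is $\lesssim\iota$, and $\log\gamma\lesssim\iota\log c$. The sign $\zeta_k$ is independent of the trajectory and the weights of episode $k$. In a filtration we may therefore reveal it either before or after that trajectory. By \eqref{eq:sigma}, if $l_\tau=l$, then
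\begin{equation}\label{eq:lev}
(\sigma^\tau_h)^2\ge2\eta,\qquad
\frac{\|\phi^\tau_h\|_{(\Sigma^\tau_{l,h})^{-1}}}{(\sigma^\tau_h)^2}\le\frac1{\kappa\beta},\qquad
\frac{\|\phi^\tau_h\|^2_{(\Sigma^\tau_{l,h})^{-1}}}{(\sigma^\tau_h)^2}\le\frac1{\gamma^2}.
\end{equation}

\subsection{Concentration}

\begin{lemma}[Covering]\label{lem:cover}
There is a deterministic class $\cV$ of functions $\cS\to[0,1]$ that always contains every $\oV^k_{l,h}$, $\uV^k_{l,h}$ and $(\oV^k_{l,h})^2$, and that has a $\rho$-net in the supremum norm of log-cardinality $\lesssim\gamma^2(\log c)/c$. A ball in $\R^d$ of radius at most $\gamma\sqrt d$ has a $\rho$-net of log-cardinality $\lesssim d\iota\log c$.
\end{lemma}

\begin{proof}
A ball of radius $R$ in $\R^n$ has a $\rho$-net of size at most $(1+2R/\rho)^n$. This gives the second claim.

For the first, formulas \eqref{eq:width}--\eqref{eq:Q} express $\oV_{l,h}$ and $\uV_{l,h}$ through $l$, at most $L$ regression vectors, and at most $L+1$ matrices of size $s\times d$, one for each width. By \eqref{eq:lev} the vectors have norm at most $2dKT$. Since $\|G\|_F=\sqrt d$, the matrices have Frobenius norm at most $2\gamma d$. Let $\cV$ consist of all functions given by these formulas with parameters in these balls, their squares, and the zero function. Moving every vector and matrix by at most $\rho'$ moves such a function by at most $2(2+C_1)\rho'$. Hence there is a $\rho$-net of log-cardinality $\lesssim Lsd\,\iota\log c\lesssim(c\log c)\,dm\iota^5$.
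\end{proof}

For $v\in\R^d$, let $\alpha^\tau_h(v)$ be the number $v^\top\phi^\tau_h/(\sigma^\tau_h)^2$ truncated to the interval $[-2/(\kappa\beta),\,2/(\kappa\beta)]$. For $f:\cS\to[-1,1]$ and $q\in\{1,\kappa\}$, let $\mathsf I^k_{l,h}(v,f,q)$ denote the inequality
\begin{equation}\label{eq:I}
\Big|\sum_{\tau\in\cE^k_l}\alpha^\tau_h(v)\,\xi^\tau_h(f)\Big|\le\frac{q\beta}{32}\sum_{\tau\in\cE^k_l}\alpha^\tau_h(v)^2\,\VV_hf(x^\tau_h,a^\tau_h)+\frac\beta8 .
\end{equation}
We will obtain it by applying Lemma~\ref{lem:freedman} to
\begin{equation}\label{eq:X}
X_\tau=\frac{q\beta}{32}\,\one\{l_\tau=l,\ \zeta_\tau=-1\}\,\alpha^\tau_h(v)\,\xi^\tau_h(f).
\end{equation}
We have $|X_\tau|\le1$, and moving $v$ and $f$ by at most $\rho$ moves $X_\tau$ by at most $1/K$. The lemma yields \eqref{eq:I} whenever its additive term is at most $q\beta^2/256$. Let $\cV^\star_{h+1}=\{V^\star_{h+1},(V^\star_{h+1})^2\}$.

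\begin{lemma}[Uniform bounds]\label{lem:uniform}
If $c$ is large enough, then with probability at least $1-4LH\delta$ the following hold for all $k,l,h$.
\begin{enumerate}
\item[(E1)] $\Gamma^k_{l,h}\succeq\frac12\Sigma^k_{l,h}$.
\item[(E2)] $\big\|\sum_{\tau\in\cD^k_l}\phi^\tau_h\,\xi^\tau_h(f)\big\|_{(\Lambda^k_{l,h})^{-1}}\le\gamma-2$ for all $f\in\cV$.
\item[(E3)] $\mathsf I^k_{l,h}(v,f-f^\star,\kappa)$ holds for all $\|v\|\le\sqrt d$, $f\in\cV$ and $f^\star\in\cV^\star_{h+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $l$ and $h$. For (E1), reveal each sign after its trajectory, and apply Lemma~\ref{lem:freedman} to
\[
X_\tau(v)=\tfrac14\,\one\{l_\tau=l\}\,\zeta_\tau\min\big\{1,(v^\top\phi^\tau_h/\sigma^\tau_h)^2\big\},\qquad\|v\|\le\gamma\sqrt d .
\]
A $\rho$-net of the ball is fine enough, so the additive term is at most $\gamma^2/32$ for large $c$. Now take any $k$ and any $v$ with $\|v\|_{\Sigma^k_{l,h}}=\gamma$. This $v$ lies in the ball. For $\tau<k$ with $l_\tau=l$ we have $\Sigma^\tau_{l,h}\preceq\Sigma^k_{l,h}$, so \eqref{eq:lev} gives $(v^\top\phi^\tau_h/\sigma^\tau_h)^2\le1$. Using $X_\tau^2\le|X_\tau|/4$, we obtain
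\[
\tfrac14\big(\gamma^2-\|v\|^2_{\Gamma^k_{l,h}}\big)\le\tfrac1{16}\big(\gamma^2+\|v\|^2_{\Gamma^k_{l,h}}\big)+\tfrac1{32}\gamma^2 .
\]
This rearranges to $\|v\|^2_{\Gamma^k_{l,h}}\ge\gamma^2/2$, and (E1) follows by homogeneity.

For the other two claims, let $\cF_{\tau-1}$ contain $\zeta_\tau$ and the history up to $(x^\tau_h,a^\tau_h)$. It then also determines $\sigma^\tau_h$. Apply Lemma~\ref{lem:selfnorm} to the vectors $\one\{l_\tau=l,\zeta_\tau=1\}\phi^\tau_h$. By Lemma~\ref{lem:cover}, the square of the norm in (E2) is $\lesssim\gamma^2(\log c)/c$, which proves (E2) for large $c$. For (E3), apply Lemma~\ref{lem:freedman} to \eqref{eq:X} with $f-f^\star$ in place of $f$, once for each $f^\star$. Its additive term is $\lesssim\gamma^2(\log c)/c$, and so it is at most $\gamma^2/256=\kappa\beta^2/256$ for large $c$.
\end{proof}

The next lemma is the only place where obliviousness is used.

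\begin{lemma}[Independence]\label{lem:indep}
Suppose that the initial states are oblivious, and fix $l$ and $h$. Let $\cE_l$ be the estimation set after all $K$ episodes. The process can be realized on a probability space with a $\sigma$-field $\cG_{l,h}$ that has the following properties. The set $\cE_l$ and the variables $(x^\tau_h,a^\tau_h,\sigma^\tau_h)_{\tau\in\cE_l}$ are $\cG_{l,h}$-measurable. Given $\cG_{l,h}$, the states $(x^\tau_{h+1})_{\tau\in\cE_l}$ are independent, with laws $\P_h(\cdot\mid x^\tau_h,a^\tau_h)$.
\end{lemma}

\begin{proof}
Since $\cS$ is standard Borel, there are measurable maps $F_i$ such that $F_i(x,a,t)$ has law $\P_i(\cdot\mid x,a)$ when $t$ is uniform on $[0,1]$. Take independent uniform seeds $t^k_i(j,\zeta)$ for $k\in[K]$, $i\in[H]$, $j\in[L]$ and $\zeta=\pm1$, independent of the sketches and the signs. Generate the trajectories by
\[
x^k_{i+1}=F_i\big(x^k_i,a^k_i,t^k_i(l_k,\zeta_k)\big).
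\]
The history before episode $k$, its sketch and the pair $(l_k,\zeta_k)$ are jointly independent of the seeds of episode $k$. So this process has the correct law.

Let $\cG$ be generated by all sketches, all signs, and all seeds other than those of the form $t^k_i(l,-1)$. Let $\mathcal H^k$ consist of the sets $\cD^k_1,\dots,\cD^k_l$ and $\cE^k_1,\dots,\cE^k_{l-1}$, together with their trajectories and weights. We claim that $\mathcal H^k$ is $\cG$-measurable for every $k$.

This is clear for $k=1$. Suppose it holds for $k$. By \eqref{eq:width}--\eqref{eq:sigma}, the value functions, the greedy policy and the weight formula of each level $j\le l$ in episode $k$ are determined by $\mathcal H^k$ and the sketch. Since $x^k_1$ is deterministic, the events $\{l_k=j\}$ for $j\le l$ belong to $\cG$. Episode $k$ enters $\mathcal H^{k+1}$ only if $l_k<l$ or $(l_k,\zeta_k)=(l,1)$. In both cases it uses only seeds contained in $\cG$. This proves the claim.

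It follows that $\cE_l$ is $\cG$-measurable, as are the policies and the weight formulas of its episodes. Let $\cG_{l,h}$ be generated by $\cG$ and the seeds $t^k_i(l,-1)$ with $k\in[K]$ and $i<h$. It determines $(x^\tau_h,a^\tau_h,\sigma^\tau_h)$ for $\tau\in\cE_l$. The next states are produced by the seeds $t^\tau_h(l,-1)$, which are independent of each other and of $\cG_{l,h}$.
\end{proof}

Call a state $x$ \emph{good at $(k,h)$} if the following hold for all $a\in\cA$ and $l\in[L]$, with $\phi=\phi(x,a)$.
\begin{enumerate}
\item[(G1)] $\|\phi\|_{M^{-1}}\le(1+\eps)\|G^kM^{-1/2}\phi\|\le(1+2\eps)\|\phi\|_{M^{-1}}$ for $M\in\{\Sigma^k_{l,h},\Lambda^k_{l,h}\}$.
\item[(G2)] $\mathsf I^k_{l,h}(v,f^\star,1)$ holds for $v=(\Gamma^k_{l,h})^{-1}\phi\,/\,\|\phi\|_{(\Gamma^k_{l,h})^{-1}}$ and both $f^\star\in\cV^\star_{h+1}$.
\end{enumerate}
The vector in (G2) has $\|v\|_{\Gamma^k_{l,h}}=1$, and hence $\|v\|\le\sqrt d$. Let $\cB^k_h$ be the set of states that are not good at $(k,h)$, and put $\cB^k_{H+1}=\emptyset$. These sets are determined before episode $k$ is played.

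\begin{lemma}[Bad states are rare]\label{lem:bad}
If $c$ is large enough, then with probability at least $1-6d^2T^2\delta$ the following holds.
\begin{enumerate}
\item[(E4)] For all $k$ and $h$, we have $x^k_h\notin\cB^k_h$ and $\sup_{x,a}\P_h(\cB^k_{h+1}\mid x,a)\le\eta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $k$ and $h$. Let $x$ be either a fixed state or $x^k_1$. We first show that $\Pr(x\in\cB^k_h)\le2\delta$.

Condition (G1) is trivial if $s=d$. If $s<d$, then $m=\log_2A$ and $s\ge cm\iota^3$. The sketch $G^k$ is independent of $x$ and of the matrices $M$. We have $(1+\eps)\sqrt{1-\eps}\ge1$ and $(1+\eps)^{3/2}\le1+2\eps$. By Lemma~\ref{lem:jl}, (G1) fails with probability at most $4AL\exp(-s\eps^2/12)$. Since $1/\eps\lesssim\iota$, this is at most $\delta$ for large $c$.

For (G2), suppose first that $m_0=d$. Apply Lemma~\ref{lem:freedman} to \eqref{eq:X} with $q=1$, uniformly over $\|v\|\le\sqrt d$, using the filtration from the proof of (E3). Allow failure probability $\delta/(2L)$ for each pair $(l,f^\star)$. The additive term is $\lesssim d\iota\log c$, which is at most $\beta^2/256$ for large $c$.

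Suppose instead that $m_0<d$. Then the initial states are oblivious, $x$ is deterministic, and $m_0=\log_2A$. Fix $(a,l,f^\star)$. By Lemma~\ref{lem:indep}, the vector $v$ and the coefficients $\alpha^\tau_h(v)$ for $\tau\in\cE_l$ are $\cG_{l,h}$-measurable. Given $\cG_{l,h}$, the variables \eqref{eq:X} are therefore independent and centered. Apply Lemma~\ref{lem:freedman} conditionally, with $N=1$ and failure probability $\delta/(2AL)$. The additive term is $\log(4AL/\delta)+3\lesssim m_0\iota$, which is again at most $\beta^2/256$. In both cases (G2) fails with probability at most $\delta$.

By Fubini's theorem and Proposition~\ref{prop:basic}(ii), $\E\,\nu_h(\cB^k_{h+1})\le2d^2\delta$. Markov's inequality gives $\Pr(\nu_h(\cB^k_{h+1})>\eta/2)\le4d^2T\delta$. The set $\cB^k_{h+1}$ is determined before $x^k_{h+1}$ is drawn, so we also have $\Pr(x^k_{h+1}\in\cB^k_{h+1})\le\E\,\nu_h(\cB^k_{h+1})\le2d^2\delta$. A union bound over $(k,h)$ completes the proof.
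\end{proof}

From now on $c$ is fixed, and $\fE$ denotes the event that (E1)--(E4) hold. By the choice of $\delta$, we have $\Pr(\fE)\ge1-p/10$.

\subsection{Nested confidence intervals}

\begin{lemma}[Validity and nesting]\label{lem:key}
On $\fE$, the following hold for all $k,l,h$ and all $x\notin\cB^k_h$.
\begin{enumerate}
\item[(a)] Let $f\in\{\oV^k_{l,h+1},\uV^k_{l,h+1},(\oV^k_{l,h+1})^2\}$ and $\chi\in\{0,1\}$. Then at $(x,a)$, for every $a$,
\[
0\le\Up^{\chi,k}_{l,h}f-(\chi r_h+\P_hf)\le2e^k_{l,h},\qquad 0\le(\chi r_h+\P_hf)-\Lo^{\chi,k}_{l,h}f\le2e^k_{l,h}.
\]
\item[(b)] $\uV^k_{l,h}(x)\le V^\star_h(x)\le\oV^k_{l,h}(x)$.
\item[(c)] If $j<l$, $\tau<k$ and $x\notin\cB^\tau_h$, then $\uV^\tau_{j,h}(x)\le\uV^k_{l,h}(x)$ and $\oV^k_{l,h}(x)\le\oV^\tau_{j,h}(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$ and, within an episode, backward induction on $h$. Claims (b) and (c) are trivial at step $H+1$. Assume the lemma for all earlier episodes, and assume (b) and (c) at $(k,h+1)$. Write $V^\star=V^\star_{h+1}$.

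\emph{The old weights bound the present variances.} Let $j<l$ and $\tau\in\cE^k_j$. In this paragraph, all functions of $(x,a)$ are evaluated at $(x^\tau_h,a^\tau_h)$. The symbols $\oV,\uV$ stand for $\oV^\tau_{j,h+1},\uV^\tau_{j,h+1}$, and $\Up^0,\Lo^0$ are the operators of level $j$ and step $h$ in episode $\tau$. By (E4), $x^\tau_h$ is good at $(\tau,h)$. So (a) and (b) for episode $\tau$, together with (E4), give
\[
\Up^0(\oV^2)\ge\P_h\big((V^\star)^2\big)-\eta/2,\qquad 0\le\Lo^0\uV\le\min\{1,\ \P_hV^\star+\eta/2\}.
\]
Since $\VV_hV^\star\le1$, it follows that
\begin{equation}\label{eq:v1}
\VV_hV^\star\le\cl\big(\Up^0(\oV^2)-(\Lo^0\uV)^2\big)+2\eta\le(\sigma^\tau_h)^2 .
\end{equation}
Next let $V\in\{\oV^k_{l,h+1},\uV^k_{l,h+1}\}$. Outside $\cB^k_{h+1}\cup\cB^\tau_{h+1}$, claims (b) and (c) place both $V$ and $V^\star$ in $[\uV,\oV]$, so that $(V-V^\star)^2\le\oV-\uV$. The union of the two bad sets has probability at most $\eta$, and on it this inequality fails by at most $2$. Therefore
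\begin{equation}\label{eq:v2}
\P_h\big((V-V^\star)^2\big)\le\P_h(\oV-\uV)+2\eta\le\cl(\Up^0\oV-\Lo^0\uV)+2\eta\le(\sigma^\tau_h)^2/\kappa .
\end{equation}
For $f$ as in (a), let $f^\star=(V^\star)^2$ if $f$ is the squared function, and $f^\star=V^\star$ otherwise. Squaring is $2$-Lipschitz on $[0,1]$, so \eqref{eq:v1} and \eqref{eq:v2} give
\begin{equation}\label{eq:v3}
\VV_hf^\star\le4(\sigma^\tau_h)^2,\qquad\VV_h(f-f^\star)\le4(\sigma^\tau_h)^2/\kappa .
\end{equation}

\emph{Proof of (a).} Let $\phi=\phi(x,a)$, and let $w$ be given by Proposition~\ref{prop:basic}(i). Fix $j<l$, and put $\Gamma=\Gamma^k_{j,h}$ and $v=\Gamma^{-1}\phi/\|\phi\|_{\Gamma^{-1}}$. Since $y^\tau=(\phi^\tau_h)^\top w+\xi^\tau_h(f)$,
\[
\frac{\phi^\top(w_j-w)}{\|\phi\|_{\Gamma^{-1}}}=\sum_{\tau\in\cE^k_j}\frac{v^\top\phi^\tau_h}{(\sigma^\tau_h)^2}\big[\xi^\tau_h(f^\star)+\xi^\tau_h(f-f^\star)\big]-\lambda v^\top w .
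\]
By (E1), $\|v\|_{\Sigma^\tau_{j,h}}\le\|v\|_{\Sigma^k_{j,h}}\le\sqrt2$. So \eqref{eq:lev} shows that no truncation occurs, and the coefficients in the sum equal $\alpha^\tau_h(v)$. Moreover $\sum_\tau\alpha^\tau_h(v)^2(\sigma^\tau_h)^2\le\|v\|_\Gamma^2=1$. By \eqref{eq:v3}, (G2) and (E3), each of the two noise sums is at most $\beta/4$ in absolute value. Also $|\lambda v^\top w|\le2$. Using (E1), $\beta\ge10$ and (G1), we conclude that
\[
|\phi^\top(w_j-w)|\le(\beta/2+2)\|\phi\|_{\Gamma^{-1}}\le\beta\|\phi\|_{(\Sigma^k_{j,h})^{-1}}\le b^k_{j,h}(x,a).
\]
For the unweighted regression, the Cauchy--Schwarz inequality, (E2) and (G1) give
\[
|\phi^\top(\tilde w_l-w)|\le\big(\gamma-2+\sqrt\lambda\|w\|\big)\|\phi\|_{(\Lambda^k_{l,h})^{-1}}\le\tilde b^k_{l,h}(x,a).
\]
Since $\phi^\top w\in[0,2]$, claim (a) follows from \eqref{eq:UL}.

\emph{Proof of (b).} We have $C_lg^k_{l,h}\ge\eta$. Hence (a), (b) at step $h+1$, and (E4) give, at $(x,a)$,
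\begin{equation}\label{eq:sand}
\Lo^{1,k}_{l,h}\uV^k_{l,h+1}-C_lg^k_{l,h}\ \le\ Q^\star_h\ \le\ \Up^{1,k}_{l,h}\oV^k_{l,h+1}+C_lg^k_{l,h}.
\end{equation}
Now apply $\cl$ and maximize over $a$.

\emph{Proof of (c).} By definition, $e^k_{l,h}\le g^k_{j,h}$ and $g^k_{l,h}\le g^k_{j,h}$. The matrices $\Sigma_{i,h}$ increase with time, so (G1) at $k$ and at $\tau$ gives $g^k_{j,h}\le(1+2\eps)g^\tau_{j,h}$ at $(x,a)$. We also have $2\eps(C_l+2)\le1$, $\eta\le g^\tau_{j,h}$ and $C_l+4\le C_j$. Together these give
\[
2e^k_{l,h}+C_lg^k_{l,h}+\eta\le C_jg^\tau_{j,h}.
\]
By (c) at step $h+1$ and (E4), $\P_h\oV^k_{l,h+1}\le\P_h\oV^\tau_{j,h+1}+\eta$. Using (a) in episodes $k$ and $\tau$, we obtain
\[
\Up^{1,k}_{l,h}\oV^k_{l,h+1}+C_lg^k_{l,h}\le r_h+\P_h\oV^\tau_{j,h+1}+\eta+2e^k_{l,h}+C_lg^k_{l,h}\le\Up^{1,\tau}_{j,h}\oV^\tau_{j,h+1}+C_jg^\tau_{j,h}.
\]
In the same way,
\[
\Lo^{1,k}_{l,h}\uV^k_{l,h+1}-C_lg^k_{l,h}\ge r_h+\P_h\uV^\tau_{j,h+1}-\eta-2e^k_{l,h}-C_lg^k_{l,h}\ge\Lo^{1,\tau}_{j,h}\uV^\tau_{j,h+1}-C_jg^\tau_{j,h}.
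\]
Applying $\cl$ and maximizing over $a$ proves (c).
\end{proof}

\subsection{The regret of one episode}

Let $\E_k$ be the conditional expectation given the earlier episodes, $x^k_1$ and $G^k$. Let $e^k_h$ and $g^k_h$ be the values of $e^k_{l_k,h}$ and $g^k_{l_k,h}$ at $(x^k_h,a^k_h)$. Both lie in $[\eta,2]$. Define
\[
W^k_h=\big|\oV^k_{l_k,h}-\min\{\uV^k_{l_k,h},V^{\pi_k}_h\}\big|,\qquad\omega_k=\E_k\sum_{h=1}^H\big(5e^k_h+2C_1g^k_h\big).
\]

\begin{lemma}[Recursive bound]\label{lem:rec}
On $\fE$, we have $\E_kW^k_h(x^k_h)\le\omega_k$ for all $k$ and $h$. In particular, both $(V^\star_1-V^{\pi_k}_1)(x^k_1)$ and $(\oV^k_{l_k,1}-\uV^k_{l_k,1})(x^k_1)$ are at most $\omega_k$.
\end{lemma}

\begin{proof}
Drop the superscript $k$, and write $l=l_k$ and $\pi=\pi_k$. Let $x\notin\cB_h$, and evaluate all right-hand sides at $(x,\pi(x,h))$. In \eqref{eq:Q}, the argument of $\cl$ is nonnegative for $\oQ$ and at most $1/2$ for $\uQ$, by \eqref{eq:sand}. Hence Lemma~\ref{lem:key}(a) gives
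\begin{align*}
\oV_{l,h}(x)&\le r_h+\P_h\oV_{l,h+1}+2e_{l,h}+C_1g_{l,h},\\
\uV_{l,h}(x)&\ge r_h+\P_h\uV_{l,h+1}-2e_{l,h}-C_1g_{l,h}.
\end{align*}
Combine these with the Bellman equation for $V^\pi$ and with Lemma~\ref{lem:key}(b). Since $W_h\le1$ on bad states, we find for every $x$ that
\[
W_h(x)\le\P_hW_{h+1}+4e_{l,h}+2C_1g_{l,h}+\one\{x\in\cB_h\}.
\]
By (E4), the last term has expectation at most $\eta/2\le e_{l,h}$ at each step. Iterating gives the first claim. The second follows from Lemma~\ref{lem:key}(b), because $x^k_1$ is good.
\end{proof}

The next lemma replaces the errors $e^k_h$ by their squares. This is where the choice of $l_k$ is used.

\begin{lemma}[Absorbing the lower levels]\label{lem:episode}
On $\fE$, for every $k$,
\[
\omega_k\le\frac1K+600H\,\E_k\sum_h(e^k_h)^2+4C_1\,\E_k\sum_hg^k_h .
\]
\end{lemma}

\begin{proof}
We keep the conventions of the previous proof. Either the width at level $l$ exceeds $2^{-l}$, or $l=L$. By Lemma~\ref{lem:rec}, in both cases
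\begin{equation}\label{eq:thr}
2^{1-l}\le2\omega_k+1/K .
\end{equation}
Let $R_h(x)$ be the expectation of $\min\{\frac12,\,30\sum_{i\ge h}e_{l,i}(x_i,a_i)\}$ when $\pi$ is run from $x_h=x$. We claim that
\begin{equation}\label{eq:cert}
R_1(x^k_1)\le2^{1-l}+\omega_k .
\end{equation}
This is trivial for $l=1$. For $l\ge2$, let $Y_h=\oV_{l-1,h}-V^\pi_h$. We show by backward induction that $Y_h\ge R_h$ outside $\cB_h$. Both functions vanish at step $H+1$. Let $x\notin\cB_h$. We have $\oV_{l-1,h}(x)\ge\oQ_{l-1,h}(x,\pi(x,h))$ and $V^\pi_h\le1/2$, so Lemma~\ref{lem:key}(a) gives
\[
Y_h(x)\ge\min\big\{\tfrac12,\ \P_hY_{h+1}+C_{l-1}g_{l-1,h}\big\}.
\]
Here $C_{l-1}g_{l-1,h}\ge30e_{l,h}+\eta$, because $C_{l-1}\ge34$ and $g_{l-1,h}\ge e_{l,h}\ge\eta$. Also $R_{h+1}-Y_{h+1}\le1$ everywhere, so the induction hypothesis and (E4) give $\P_hY_{h+1}\ge\P_hR_{h+1}-\eta/2$. Therefore
\[
Y_h(x)\ge\min\big\{\tfrac12,\ 30e_{l,h}+\P_hR_{h+1}\big\}\ge R_h(x).
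\]
Level $l-1$ was not selected, so Lemma~\ref{lem:key}(b) gives $(\oV_{l-1,1}-V^\star_1)(x^k_1)\le2^{1-l}$. By Lemma~\ref{lem:rec}, $Y_1(x^k_1)\le2^{1-l}+\omega_k$. This proves \eqref{eq:cert}.

Every $y\ge0$ satisfies $y\le\frac1{30}\min\{\frac12,30y\}+60y^2$. Apply this to $y=\sum_he^k_h$, for which $y^2\le H\sum_h(e^k_h)^2$. With \eqref{eq:thr} and \eqref{eq:cert} we get
\[
5\,\E_k\sum_he^k_h\le\frac16\Big(3\omega_k+\frac1K\Big)+300H\,\E_k\sum_h(e^k_h)^2 .
\]
Substitute this into the definition of $\omega_k$ and rearrange.
\end{proof}

\subsection{Summing over the episodes}

Let $z^k_h=\P_hW^k_{h+1}(x^k_h,a^k_h)+4e^k_h$, which lies in $[4\eta,9]$. The weights exceed the true variance only by multiples of this quantity and of the uncertainty.

\begin{lemma}[Size of the weights]\label{lem:weights}
On $\fE$, for all $k$ and $h$, with variances evaluated at $(x^k_h,a^k_h)$,
\[
(\sigma^k_h)^2\le\VV_hV^\star_{h+1}+\kappa\big[4z^k_h+u^k_h+(u^k_h)^2\big],\qquad\VV_hV^\star_{h+1}\le2\VV_hV^{\pi_k}_{h+1}+z^k_h .
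\]
\end{lemma}

\begin{proof}
We omit the indices, as in \eqref{eq:sigma}. By Lemma~\ref{lem:key}(b), each of the functions $(\oV-V^\star)_++(V^\star-\uV)_+$ and $V^\star-V^\pi$ is at most $W+\one_{\cB}$. So each has expectation at most $\P_hW+\eta/2$. Lemma~\ref{lem:key}(a) now gives
\begin{align*}
\Up^0\oV-\Lo^0\uV&\le\P_h(\oV-\uV)+4e\le z,\\
\Up^0(\oV^2)-(\Lo^0\uV)^2&\le\P_h(\oV^2)-(\P_h\uV)^2+6e\\
&\le\VV_hV^\star+2\P_h\big[(\oV-V^\star)_++(V^\star-\uV)_+\big]+6e\le\VV_hV^\star+2z .
\end{align*}
Since $2\eta\le z$ and $\kappa\ge1$, the first claim follows. For the second, note that $0\le V^\star-V^\pi\le1/2$. Hence
\[
\VV_hV^\star\le2\VV_hV^\pi+2\P_h\big((V^\star-V^\pi)^2\big)\le2\VV_hV^\pi+\P_h(V^\star-V^\pi)\le2\VV_hV^\pi+z.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar\omega=\sum_k\omega_k$ and $Z=\sum_{k,h}z^k_h$, and let $\cJ=\{(k,h):\zeta_k=1\}$ be the set of design steps. Apply Lemma~\ref{lem:conv} to the four sequences
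\[
\one\{\zeta_k=1\}\sum_h(e^k_h)^2,\qquad\one\{\zeta_k=1\}\sum_hg^k_h,\qquad\sum_hz^k_h,\qquad\sum_h\VV_hV^\star_{h+1}(x^k_h,a^k_h),
\]
all of which take values in $[0,9H]$. We work on the intersection of $\fE$ with the four resulting events. It has probability at least $1-p/10-8\delta\ge1-p$.

By Lemma~\ref{lem:rec}, the regret is at most $\bar\omega$, and $\E_k\sum_hz^k_h\le2H\omega_k$. The factor $\one\{\zeta_k=1\}$ halves conditional expectations. So Lemma~\ref{lem:episode} and Proposition~\ref{prop:basic}(iii) give
\begin{equation}\label{eq:three}
\bar\omega\lesssim H\sum_{\cJ}(e^k_h)^2+\iota\sum_{\cJ}g^k_h+H^2\iota^2,\qquad Z\lesssim H\bar\omega+H\iota,\qquad\Var_K\lesssim K+H\iota .
\end{equation}

Let $\ell^k_h=(u^k_h)^2/(\beta\sigma^k_h)^2$, which is at most $1$ by \eqref{eq:lev}. Put $\Psi=4dHL\iota$. Apply Lemma~\ref{lem:pot} to each level and each step, once with the vectors $\phi^k_h$ and once with $\phi^k_h/\sigma^k_h$. Their squared norms are at most $T$, and $\log(1+KT)\le2\iota$. We obtain
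\[
\sum_{\cJ}\min\Big\{1,\|\phi^k_h\|^2_{(\Lambda^k_{l_k,h})^{-1}}\Big\}\le\Psi,\qquad\sum_{\cJ}\ell^k_h\le\Psi .
\]
Visited states are good, so (G1) gives
\[
e^k_h\le\eta+2\gamma\min\big\{1,\|\phi^k_h\|_{(\Lambda^k_{l_k,h})^{-1}}\big\},\qquad g^k_h\le\eta+2\min\{1,u^k_h\}.
\]
In particular, $\sum_{\cJ}(e^k_h)^2\lesssim\gamma^2\Psi$.

It remains to sum $\min\{1,u^k_h\}$. If $u^k_h>1$, then \eqref{eq:sigma} gives $(\sigma^k_h)^2\le6\kappa(u^k_h)^2$, and so $\ell^k_h\ge1/(6\gamma^2)$. There are therefore at most $6\gamma^2\Psi$ such steps in $\cJ$. Let $\cJ'$ be the set of the remaining steps of $\cJ$, and let $\bar u=\sum_{\cJ'}u^k_h$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:weights},
\[
\bar u^2=\beta^2\Big(\sum_{\cJ'}\sigma^k_h\sqrt{\ell^k_h}\Big)^2\le\beta^2\Psi\sum_{\cJ'}(\sigma^k_h)^2\le\beta^2\Psi\big(2\Var_K+5\kappa Z+2\kappa\bar u\big).
\]
Recall that $\kappa\beta^2=\gamma^2$. Solving for $\bar u$ gives
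\[
\sum_{\cJ}g^k_h\lesssim\beta\sqrt{\Psi\,\Var_K}+\gamma\sqrt{\Psi Z}+\gamma^2\Psi .
\]
Insert these bounds into \eqref{eq:three}, and use $\Psi\ge H\iota$. This yields
\[
\bar\omega\lesssim\iota\beta\sqrt{\Psi\,\Var_K}+\iota\gamma\sqrt{\Psi H\bar\omega}+\iota H\gamma^2\Psi .
\]
Solving for $\bar\omega$, and using \eqref{eq:par} and $\Psi\lesssim dH\iota^2$, we find
\[
\bar\omega\lesssim\iota\beta\sqrt{\Psi\,\Var_K}+\iota^2H\gamma^2\Psi=\cO\Big(\sqrt{dm_0H\,\Var_K\,\iota^5}+d^2mH^2\iota^9\Big).
\]
By the last bound in \eqref{eq:three}, we may replace $\Var_K$ by $\min\{\Var_K,K\}$ at an additive cost of $\cO(dH\iota^3)$, which the second term absorbs. Returning to the original units multiplies the regret by $2H$ and $\Var_K$ by $4H^2$. This gives the stated bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We place several low-dimensional instances, modeled on the one in \cite{ZGS}, in orthogonal subspaces. A similar direct sum is used for bandits in \cite{CLRS}. Rewards are now in their original units.

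\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let
\[
m'=\min\{\lfloor\log_2A\rfloor,\,d-3\},\qquad n=\Big\lfloor\frac{d-1}{m'+2}\Big\rfloor,\qquad K_0=\lfloor K/n\rfloor .
\]
Then $m/4\le m'\le m$ and $d/(8m')\le n\le d/m'$. Since $K\ge dmH$, we have $K_0\ge m'^2H$ and $K_0\ge K/(2n)$. Put $q=1/(4H)$ and $\Delta=1/(32\sqrt{HK_0})$, so that $m'\Delta\le q/8$.

\emph{The instances.} The states are $0,1,\dots,n$. The actions are the vectors $a\in\{\pm1\}^{m'}$, some of them repeated so that there are $A$ in all. State $0$ is absorbing and pays reward $1$. The other states pay $0$. An instance is indexed by a family $u=(u_{h,i})$ of vectors in $\{\pm1\}^{m'}$. At step $h$, action $a$ moves state $i\ge1$ to state $0$ with probability $q+\Delta\,u_{h,i}^\top a$, and otherwise leaves it at $i$. Each state $i\ge1$ is the initial state of $K_0$ prescribed episodes. All other episodes start at $0$.

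To verify Assumption~\ref{ass}, work in $\R\oplus(\R^n\otimes\R^{m'+1})$, whose dimension is at most $d$. Let $\mathbf e_0$ be the unit vector of the first summand, and set $\phi(0,a)=\theta_h=\mathbf e_0$. For $i\ge1$, set
\begin{gather*}
\phi(i,a)=\tfrac1{\sqrt2}\,\mathbf e_i\otimes\big(1,\,a/\sqrt{m'}\big),\qquad
\mu_h(\{i\})=\sqrt2\,\mathbf e_i\otimes\big(1-q,\,-\Delta\sqrt{m'}\,u_{h,i}\big),\\
\mu_h(\{0\})=\mathbf e_0+\sqrt2\sum_{i=1}^n\mathbf e_i\otimes\big(q,\,\Delta\sqrt{m'}\,u_{h,i}\big).
\end{gather*}
These reproduce the rewards and the transitions, and $\|\phi\|=1$. For $|f|\le1$ we have
\[
\Big\|\int f\,\mathrm d\mu_h\Big\|^2\le1+n(2+8\Delta^2m'^2)\le1+3n\le d .
\]

\emph{The cost of a wrong coordinate.} All probabilities of moving from $i\ge1$ to $0$ lie in $[q/2,3q/2]$. So under any policy, an episode started at $i\ge1$ is still at $i$ at any given step with probability at least $1/2$. For the same reason, $V^\star_{h+1}(0)-V^\star_{h+1}(i)\ge(H-h)/2\ge H/4$ when $h\le H/2$. For such $h$,
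\[
V^\star_h(i)-Q^\star_h(i,a)\ge\frac{\Delta H}2\,\big|\{j:a_j\ne u_{h,i,j}\}\big| .
\]
Let $N^u_{h,i,j}$ count the episodes in which $x^k_h=i$ and the $j$th coordinate of $a^k_h$ differs from $u_{h,i,j}$. The expected regret equals the expected sum of the gaps $V^\star_h-Q^\star_h$ along the trajectories. Hence
\[
\E_u[\Reg(K)]\ge\frac{\Delta H}2\sum_{h\le H/2}\ \sum_{i=1}^n\sum_{j=1}^{m'}\E_uN^u_{h,i,j}.
\]

\emph{Testing one coordinate.} Let $u'$ be obtained from $u$ by flipping the sign $u_{h,i,j}$. The two instances differ only in the transition from state $i$ at step $h$, which occurs at most $K_0$ times. The Kullback--Leibler divergence between Bernoulli laws with means $y$ and $y'$ is at most $(y-y')^2/(y'(1-y'))$. By the chain rule, the divergence between the laws of the two histories is at most $K_0(2\Delta)^2/(q/4)=1/16$. By Pinsker's inequality, their total variation distance is at most $1/4$.

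Both counts lie in $[0,K_0]$, and $N^u_{h,i,j}+N^{u'}_{h,i,j}$ is the number of visits to $i$ at step $h$. Therefore
\[
\E_uN^u_{h,i,j}+\E_{u'}N^{u'}_{h,i,j}\ge\E_u\big[N^u_{h,i,j}+N^{u'}_{h,i,j}\big]-\frac{K_0}4\ge\frac{K_0}4 .
\]
Averaging over a uniformly random $u$ shows that some instance has expected regret at least
\[
\frac{\Delta H}2\cdot\lfloor H/2\rfloor\,nm'\cdot\frac{K_0}8\ \gtrsim\ nm'\sqrt{H^3K_0}\ \gtrsim\ m'\sqrt{nH^3K}\ \gtrsim\ \sqrt{dmH^3K}.\qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}

All results in this appendix are standard.

\subsection{Inequalities for sums and projections}

\begin{lemma}[Elliptical potential; {\cite[Lemma 11]{APS}}]\label{lem:pot}
Let $\psi_1,\dots,\psi_n\in\R^d$ satisfy $\|\psi_t\|^2\le R$, and let $M_t=\lambda I+\sum_{i<t}\psi_i\psi_i^\top$. Then
\[
\sum_{t\le n}\min\big\{1,\|\psi_t\|^2_{M_t^{-1}}\big\}\le2d\log\Big(1+\frac{nR}{d\lambda}\Big).
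\]
\end{lemma}

\begin{lemma}[Random projection; \cite{Ach}]\label{lem:jl}
Let $G\in\R^{s\times d}$ have independent entries, uniform on $\{\pm s^{-1/2}\}$. For every fixed $v\in\R^d$ and $\eps\in(0,1)$,
\[
\Pr\Big(\big|\|Gv\|^2-\|v\|^2\big|>\eps\|v\|^2\Big)\le2\exp\Big(-s\Big(\frac{\eps^2}4-\frac{\eps^3}6\Big)\Big)\le2\exp\Big(-\frac{s\eps^2}{12}\Big).
\]
\end{lemma}

\subsection{Concentration inequalities for martingales}

Throughout, $(\cF_\tau)_{\tau\ge0}$ is a filtration and $\delta\in(0,1)$ is arbitrary.

\begin{lemma}[Uniform Freedman inequality]\label{lem:freedman}
For each $\vartheta$ in a set $\Theta$, let $(X_\tau(\vartheta))_{\tau\le K}$ be martingale differences bounded by $1$ in absolute value. Suppose that there is a deterministic $\Theta_0\subseteq\Theta$ of size $N$ with the following property: every $\vartheta$ has some $\vartheta'\in\Theta_0$ such that $|X_\tau(\vartheta)-X_\tau(\vartheta')|\le1/K$ for all $\tau$ and all outcomes. Then with probability at least $1-\delta$, for all $k\le K$ and all $\vartheta$,
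\[
\Big|\sum_{\tau\le k}X_\tau(\vartheta)\Big|\le\sum_{\tau\le k}\E\big[X_\tau(\vartheta)^2\mid\cF_{\tau-1}\big]+\log\frac{2N}\delta+3 .
\]
We call $\log(2N/\delta)+3$ the \emph{additive term}.
\end{lemma}

\begin{proof}
We have $\exp(x)\le1+x+x^2$ on $[-1,1]$. So for either sign, $\exp\sum_{\tau\le k}(\pm X_\tau-\E[X_\tau^2\mid\cF_{\tau-1}])$ is a supermartingale. Ville's inequality and a union bound prove the claim on $\Theta_0$, without the $3$. Passing from $\vartheta'$ to $\vartheta$ changes the left side by at most $1$ and the sum of second moments by at most $2$.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $(Y_k)_{k\le K}$ be adapted with values in $[0,B]$, and let $\bar Y_k=\E[Y_k\mid\cF_{k-1}]$. With probability at least $1-2\delta$,
\[
\sum_kY_k\le2\sum_k\bar Y_k+B\log(1/\delta)\qquad\text{and}\qquad\sum_k\bar Y_k\le2\sum_kY_k+2B\log(1/\delta).
\]
\end{lemma}

\begin{proof}
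By scaling, assume $B=1$. On $[0,1]$ we have $\exp(y)\le1+2y$ and $\exp(-y)\le1-y/2$. Hence $\exp\sum_k(Y_k-2\bar Y_k)$ and $\exp\sum_k(\bar Y_k/2-Y_k)$ have mean at most $1$. Apply Markov's inequality to each.
\end{proof}

\begin{lemma}[Self-normalized bound; {\cite[Lemma D.4]{JYWJ}}]\label{lem:selfnorm}
Let $(x_\tau)$ be an adapted process in $\cS$. Let $\psi_\tau\in\R^d$ be $\cF_{\tau-1}$-measurable with $\|\psi_\tau\|\le1$, and put $M_k=\lambda I+\sum_{\tau\le k}\psi_\tau\psi_\tau^\top$. Let $\cV$ be a class of functions bounded by $1$ that has a $\rho$-net of size $N$ in the supremum norm. With probability at least $1-\delta$, for all $k$ and all $f\in\cV$,
\[
\Big\|\sum_{\tau\le k}\psi_\tau\big(f(x_\tau)-\E[f(x_\tau)\mid\cF_{\tau-1}]\big)\Big\|^2_{M_k^{-1}}\le2d\log\frac{k+\lambda}\lambda+4\log\frac N\delta+\frac{8k^2\rho^2}\lambda .
\]
\end{lemma}

\end{document}
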